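# The Best Submodular Approximation to Induced Cardinality Under a Determinantal Point Process

Claude

*Autonomous unpublished manuscript*

## Abstract

When a user's clicks follow a determinantal point process (DPP), the expected number of clicks on a recommended set is called its induced cardinality. Gillenwater et al. [2018] maximize this non-submodular objective by passing to a submodular surrogate. They put the worst-case accuracy of their surrogate at about $1/m$, where $m-1$ bounds the eigenvalues of the kernel on every feasible set. We show that the best possible accuracy is
$$\frac{\ln\ln m+\ln\ln\ln m+\Theta(1)}{\ln m}.$$
A rescaled log-determinant attains this value, and no submodular function does better. We also show that greedy selection can far outperform the accuracy of its surrogate. Using $O(nk^2)$ operations, it chooses $k$ of $n$ items with at least a $1/(23+\log^*k)$ fraction of the optimal value, for every kernel. This ratio is asymptotically optimal among a broad class of spectral greedy rules.

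## 1 Introduction

A recommender system has only a few slots to fill, and the items in those slots compete for attention. A second article on the same event adds little to a news page, even if it would do well alone. DPPs model this competition through a kernel $L$ that records the quality and similarity of items [Kulesza and Taskar, 2012].

Gillenwater et al. [2018] proposed choosing the set $S$ that maximizes the expected number of clicks $f(S)$ under such a model. This is the Maximum Induced Cardinality (MIC) problem. The objective is not submodular, but their main theorem supplies a monotone submodular $\hat f$ with $c\hat f\le f\le\hat f$. The greedy algorithm applied to $\hat f$ is then a $c(1-1/e)$-approximation. The constant $c$ is near one when the spectrum of $L$ is nearly flat, and it deteriorates as the spectrum spreads out.

Related bounds appear under other names. Up to normalization, $f$ is the variance reduction in Bayesian A-optimal design with an isotropic prior. Greedy guarantees for that problem decay polynomially with the scale of $L$ [Bian et al., 2017, Chamon and Ribeiro, 2017, Harshaw et al., 2019]. Guarantees for minimizing the remaining variance [Tantipongpipat, 2020, Li, 2025, Mussmann, 2026] concern a different ratio. Gupta et al. [2018] compare the marginal gains of a trace inverse with those of a log-determinant. The closest result to ours is Lemma 1 of Calandriello et al. [2017], which treats $f$ as an effective dimension. It implies that $\ln\det(I+L_S)$ is a surrogate with $c=1/(1+\ln m)$.

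In this paper we find the best value of $c$, up to a bounded additive term in $c\ln m$. Theorem 1 gives the surrogate. Theorem 2 shows that its constant is exactly optimal within a natural spectral class, for every $m$. Theorem 3 gives the asymptotically matching bound for arbitrary submodular functions. We then analyze greedy selection directly and remove the dependence on the spectrum (Theorems 4 and 5).

The rest of this section fixes notation and compares the bounds. Section 2 collects properties of $f$, Section 3 treats its approximation, and Section 4 treats its optimization.

### 1.1 Background

Write the positive semi-definite (PSD) kernel $L$ as the Gram matrix of vectors $v_1,\dots,v_n$, and let $A_S=\sum_{i\in S}v_iv_i^\top$. The matrices $L_S$ and $A_S$ have the same nonzero eigenvalues. A user who is shown $S$ clicks on $E\subseteq S$ with probability $\det(L_E)/\det(I+L_S)$. The expected size of $E$ is
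$$f(S)=\operatorname{Tr}\big(I-(I+L_S)^{-1}\big)=\operatorname{Tr}\phi(L_S),\qquad \phi(\lambda)=\frac{\lambda}{1+\lambda}.$$

For $i\notin S$, define the *pivot*
$$p(i\mid S)=\frac{\det(I+L_{S\cup\{i\}})}{\det(I+L_S)}=1+v_i^\top(I+A_S)^{-1}v_i. \tag{1}$$
It is at least one and does not increase as $S$ grows. Hence $\ln\det(I+L_S)$ is monotone and submodular.

GREEDY, applied to a set function, repeatedly adds an item of largest marginal gain. It is a $(1-1/e)$-approximation for nonnegative monotone submodular functions under a cardinality constraint [Nemhauser et al., 1978].

### 1.2 Maximum Induced Cardinality

**Problem 1** (MIC)**.** Find a set $S^*$ that maximizes $f(S)$ subject to $|S|=k$.

For $m>1$, call $L$ *$(k,m)$-bounded* if $\lambda_{\max}(L_S)\le m-1$ whenever $|S|\le k$. The value $m=\lambda_{\max}(L)+1$ used by Gillenwater et al. always qualifies.

**Problem 2** (Submodular approximation)**.** Find a *$c$-surrogate* with $c>0$ as large as possible. This means a monotone submodular function $g$ such that
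$$c\,g(S)\le f(S)\le g(S)\qquad\text{whenever }|S|\le k. \tag{2}$$

Let $c^*(k,m)$ be the supremum of those $c$ for which every $(k,m)$-bounded kernel has a $c$-surrogate, and let $c^*(m)=\inf_k c^*(k,m)$. The surrogate may depend on the entire kernel and need not be efficiently computable.

### 1.3 Earlier Bounds vs New Bounds

Equation 19 of Gillenwater et al. evaluates the worst case of their Corollary 4.1 as roughly $1/m$. This is slightly optimistic. If $\operatorname{rank}(L)\le n-k$, then with $\xi=1-1/m$ the corollary gives $c=1-m\xi^3/(m-1-\xi-\xi^2)=0$. Their bound is therefore vacuous for low-rank kernels, although it can be the better choice for a nearly flat spectrum. The table compares worst-case constants.

| | $m=10$ | $m=10^3$ | $m=10^6$ |
|---|---|---|---|
| $1/m$ | 0.100 | 0.001 | $10^{-6}$ |
| $1/(1+\ln m)$ | 0.303 | 0.126 | 0.067 |
| Theorem 1 | 0.803 | 0.486 | 0.315 |

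## 2 Properties of Induced Cardinality

The function $f$ is monotone [Gillenwater et al., 2018, Theorem 1]. The next inequality uses the same decomposition as their proof of fractional subadditivity.

**Lemma 1.** *For all sets $S$ and $S'$,*
$$f(S')\le f(S)+\sum_{j\in S'\setminus S}\Big(1-\frac1{p(j\mid S)}\Big).$$

*Proof.* Let $U=S\cup S'$. By Cramer's rule,
$$f(U)=\sum_{i\in U}\Big(1-\frac1{p(i\mid U\setminus\{i\})}\Big).$$
Replacing $U\setminus\{i\}$ by $S\setminus\{i\}$ cannot decrease a term. After this replacement, the terms with $i\in S$ sum to $f(S)$. Finally, $f(S')\le f(U)$. $\square$

We next construct kernels on which small violations of submodularity accumulate over many steps.

**Example 1** (Tree kernel)**.** Fix integers $N\ge2$ and $\ell\ge1$, and reals $\beta\ge2$ and $y>0$. The items are the non-root nodes of the complete $N$-ary tree of depth $\ell$. Give them orthonormal vectors $e_x$, and set
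$$v_{\text{root}}=0,\qquad v_x=\beta\,v_{\text{parent}(x)}+\sqrt y\,e_x.$$
There are at most $2N^\ell$ items, and each has $\|v_x\|^2\le y\beta^{2\ell}$.

**Intuition.** Siblings differ in independent directions, so a set of siblings attracts many clicks. Along a path, each item is almost a magnified copy of the previous one, so the whole path attracts few. A submodular surrogate must credit some sibling with a large gain at every level, and these gains add up along a path.

**Lemma 2.** *In the tree kernel, the set $C$ of children of any internal node has $f(C)\ge N\phi(y)$. Any downward path $P$ that starts at a child of the root has*
$$f(P)\le Q:=1+\frac{\ell y}{(\beta-1)^2}.$$

*Proof.* If $C$ consists of the children of $x$, then $L_C=\beta^2\|v_x\|^2\mathbf 1\mathbf 1^\top+yI\succeq yI$. This proves the first claim.

Let $V$ have the $j$ vectors of $P$ as its columns, in order. Let $U$ be the $j\times j$ matrix with ones on the superdiagonal and zeros elsewhere. The columns of $V(I-\beta U)$ are orthogonal and have squared norm $y$.

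If $z_1=0$, then $\|Uz\|=\|z\|$, so $w=(I-\beta U)z$ satisfies $\|w\|\ge(\beta-1)\|z\|$. Therefore
$$w^\top L_Pw=y\|z\|^2\le\frac{y}{(\beta-1)^2}\|w\|^2.$$
These vectors $w$ form a subspace of dimension $j-1$. By the Courant–Fischer theorem, all but one of the eigenvalues of $L_P$ are at most $y/(\beta-1)^2$. Now use $\phi(\lambda)\le\min\{1,\lambda\}$. $\square$

## 3 Approximating Induced Cardinality

**Log-Determinant Surrogate.** The function $\ln(1+\lambda)$ matches $\phi$ near zero and overshoots it at large $\lambda$. We rescale the kernel so that the overshoot is equal at the two ends of $[0,m-1]$. Let $t$ be the positive solution of
$$(1-1/m)\,t=\ln\big(1+(m-1)t\big). \tag{3}$$
This solution exists and is unique, since the right side is strictly concave, is sublinear, and has the larger slope at zero. Define
$$\rho(w)=w+\frac{tw}{e^w-1},\qquad \kappa=\min_{w\ge0}\rho(w),\qquad c(m)=\frac{\kappa}{t},$$
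where $\rho(0)=t$ by continuity.

**Theorem 1.** *For every $m>1$ and every $(k,m)$-bounded kernel,*
$$g(S)=\frac1\kappa\ln\det(I+tL_S)$$
*is a $c(m)$-surrogate.*

*Proof.* Equation 1, applied to $tL$, shows that $g$ is monotone and submodular. For $\lambda>0$ and $w=\ln(1+t\lambda)$,
$$\frac{\ln(1+t\lambda)}{\phi(\lambda)}=w\Big(1+\frac1\lambda\Big)=\rho(w).$$
The function $\rho$ is strictly convex, because $w/(e^w-1)=\frac w2\coth\frac w2-\frac w2$ and
$$(x\coth x)''=\frac{2(x\coth x-1)}{\sinh^2x}>0.$$
It equals $t$ at $\lambda=0$ and, by Equation 3, at $\lambda=m-1$. Thus
$$\kappa\,\phi(\lambda)\le\ln(1+t\lambda)\le t\,\phi(\lambda)\qquad(0\le\lambda\le m-1).$$
Summing over the eigenvalues of $L_S$ gives Equation 2. $\square$

**Corollary 1.1.** *As $m\to\infty$,*
$$c^*(m)\ge c(m)\ge\frac{\ln\ln m+\ln\ln\ln m+1-o(1)}{\ln m}.$$

The calculation appears in the supplement.

**Spectral Surrogates.** One might hope to do better by mixing several scales or by replacing the logarithm. Among spectral functions that are monotone and submodular on all kernels, neither change helps for any $m$.

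**Theorem 2.** *Let $\psi\in C^1[0,\infty)$ satisfy $\psi(0)=0$, and suppose that $\operatorname{Tr}\psi(L_S)$ is monotone and submodular for every PSD $L$. If it is a $c$-surrogate for every $(k,m)$-bounded kernel, for some $k\ge1$, then $c\le c(m)$.*

The proof, given in the supplement, uses the link between submodularity and operator monotonicity studied by Friedland and Gaubert [2013].

**Arbitrary Surrogates.** The tree kernel limits every submodular function, whatever its form.

**Theorem 3.**

*(a) As $m\to\infty$,*
$$c^*(m)\le\frac{\ln\ln m+\ln\ln\ln m+2+o(1)}{\ln m}.$$

*(b) Even under the stronger condition $\lambda_{\max}(L)\le m-1$, there are kernels and values of $k$ for which every $c$-surrogate has $c\le(2+o(1))\ln\ln m/\ln m$.*

*(c) Uniformly for $k\ge1$ and $m\ge16$,*
$$c^*(k,m)=\Theta\Big(\frac1k+\frac{\ln\ln m}{\ln m}\Big).$$

*Proof.* Let $g$ be a $c$-surrogate for the tree kernel, with $k\ge N+\ell$. We grow a path downward from the root, starting with $P=\emptyset$, for which $g(P)=0$.

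Let $C$ be the set of children of the current endpoint. Lemma 2 gives $g(P)\le Q/c$. Together with submodularity, it also gives
$$N\phi(y)\le f(P\cup C)\le g(P\cup C)\le g(P)+\sum_{x\in C}\big(g(P\cup\{x\})-g(P)\big).$$
Some child therefore has gain at least $\phi(y)-Q/(cN)$, and we append it to $P$. After $\ell$ steps,
$$\frac Qc\ge g(P)\ge\ell\Big(\phi(y)-\frac Q{cN}\Big).$$
Rearranging,
$$c\le\Big(1+\frac1y\Big)\Big(1+\frac\ell N\Big)\Big(\frac1\ell+\frac y{(\beta-1)^2}\Big). \tag{4}$$
It remains to choose the parameters.

(a) Put $\tau=\ln m$, and take
$$y=\ln\tau,\quad \beta=1+\sqrt{y\tau},\quad N=\lceil y\tau\rceil,\quad \ell=\Big\lfloor\frac{\tau-2\ln\tau}{\ln\beta^2}\Big\rfloor,\quad k=N+\ell.$$
For $|S|\le k$ we have $\operatorname{Tr}L_S\le ky\beta^{2\ell}\le kym/\tau^2=o(m)$. So the kernel is $(k,m)$-bounded for large $m$. Moreover, $\tau/\ell=y+\ln y+o(1)$ and $\ell/N=O(y^{-2})$. Equation 4 becomes
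$$c\tau\le\big(1+y^{-1}+O(y^{-2})\big)\big(y+\ln y+1+o(1)\big)=y+\ln y+2+o(1).$$

(b) Use the same parameters, but replace $\ln\beta^2$ by $\ln(N\beta^2)$ in the definition of $\ell$. Then $\operatorname{Tr}L\le2y(N\beta^2)^\ell=o(m)$ and $\tau/\ell=(2+o(1))y$. Equation 4 gives the claim.

(c) By Lemma 1 and monotonicity, the modular function $\sum_{i\in S}f(\{i\})$ is a $(1/k)$-surrogate. Together with Corollary 1.1, this gives the lower bound.

For the upper bound, let $\ell\ge2$ be the largest integer with $2\ell\le k$ and $2(2\ell)^{2\ell}\le m-1$. If there is none, then $k$ or $m$ is at most an absolute constant and $c\le1$ suffices. Otherwise take $N=\ell$, $y=1$ and $\beta=1+\sqrt\ell$. Then $\operatorname{Tr}L\le2(2\ell)^{2\ell}\le m-1$, and Equation 4 gives $c\le8/\ell$. Since $\ell=\Omega(\min\{k,\ln m/\ln\ln m\})$, the proof is complete. $\square$

## 4 Optimizing Induced Cardinality

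By Theorem 1, GREEDY applied to $g$ is a $c(m)(1-1/e)$-approximation for MIC. By Theorem 3, changing the surrogate cannot substantially improve this argument. A much stronger guarantee follows from examining only the sets that GREEDY actually constructs.

### 4.1 Approximation Quality

Let $T_0=1$ and $T_{i+1}=2^{T_i}$, and let $\log^*x$ be the least $i$ with $T_i\ge x$. In particular, $\log^*x\le5$ for all $x\le2^{65536}$.

**Theorem 4.** *Let $L$ be $(k,m)$-bounded with $k\ge2$, and let $\hat S$ be the output of GREEDY on $\ln\det(I+L_S)$. Then*
$$f(\hat S)\ge\frac{f(S^*)}{23+\log^*\min\{k,m\}}.$$

Write $F=f(\hat S)$, and let $p_1\ge\dots\ge p_k$ be the pivots of the selected items at the times they are selected. Lemma 1 gives
$$f(S^*)\le F+k(1-1/p_k). \tag{5}$$
We must therefore show that many large pivots force $F$ to be large.

Comparing a block of consecutive pivots with its determinant is a classical idea [Wilkinson, 1961, DeVore et al., 2013]; see also Gilles [2026]. We additionally compare each pivot with the corresponding eigenvalue.

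**Lemma 3.** *Let $q_1\ge\dots\ge q_s>1$ be consecutive terms of $p_1,\dots,p_k$, and let $W=\min\{s,\,1+\ln(q_1/q_s)\}$. Then*
$$\text{(a)}\quad F\ge\frac{s\ln^2q_s}{q_1-1},\qquad\qquad\text{(b)}\quad F\ge s\Big(1-\frac{1/e+\ln(1+W)}{\ln q_s}\Big).$$

*Proof.* Let $J$ be the corresponding items and $R$ the items selected before them. Let $G\succeq I$ be the Schur complement of $I+L_R$ in $I+L_{R\cup J}$, with eigenvalues $\mu_1\ge\dots\ge\mu_s\ge1$. The Cholesky pivots of $G$ are the $q_i$, and $G^{-1}$ is the $J$-block of $(I+L_{R\cup J})^{-1}$. Hence
$$\prod_i\mu_i=\prod_iq_i,\qquad \sum_i(1-1/\mu_i)\le f(R\cup J)\le F. \tag{6}$$

Eliminating the first $j-1$ indices writes $G=Z+(0\oplus G')$, where $Z$ has rank $j-1$ and $G'\succeq0$. By the greedy rule, every diagonal entry of $G'$ is at most $q_j$. Ky Fan's minimum principle, applied to $\ker Z$, gives
$$\sum_{i\ge j}\mu_i\le\operatorname{Tr}G'\le sq_j. \tag{7}$$

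(a) For $\mu\ge1$ we have $\ln\mu\le\sqrt{(1-1/\mu)(\mu-1)}$. The Cauchy–Schwarz inequality and Equations 6 and 7 yield
$$s\ln q_s\le\sum_i\ln\mu_i\le\sqrt{Fs(q_1-1)}.$$

(b) Put $z_i=\mu_i/q_i$ and $q_0=\infty$. Summation by parts and Equation 7 give
$$\sum_iz_i=\sum_j\Big(\frac1{q_j}-\frac1{q_{j-1}}\Big)\sum_{i\ge j}\mu_i\le s\sum_j\Big(1-\frac{q_j}{q_{j-1}}\Big)\le sW.$$
The last step uses $1-u\le\min\{1,\ln(1/u)\}$ for $j\ge2$.

Write $\ln^+z=\max\{\ln z,0\}$. Since $\sum_i\ln z_i=0$, Jensen's inequality gives
$$\sum_i\ln^+(1/z_i)=\sum_i\ln^+z_i\le\sum_i\ln(1+z_i)\le s\ln(1+W).$$
Finally, since $\mu_i\ge1$,
$$\frac{\ln q_s}{\mu_i}\le\frac{\ln q_i}{\mu_i}=\frac{\ln(1/z_i)}{\mu_i}+\frac{\ln\mu_i}{\mu_i}\le\ln^+(1/z_i)+\frac1e.$$
Sum over $i$ and substitute into Equation 6. $\square$

*Proof of Theorem 4.* Let $h=\log^*\min\{k,m\}\ge1$ and $x_j=\ln p_j\le\ln m$. If $x_k=0$, Equation 5 finishes the proof. Otherwise we count the $x_j$ by intervals. The terms in any one interval are consecutive, so Lemma 3 applies to them.

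*Large pivots.* Cover $[4,\infty)$ by the intervals $[T_i^2,T_{i+1}^2)$ for $1\le i<h$, followed by $[T_h^2,\infty)$. In the $i$th interval, $1+W\le T_{i+1}^2$. For $i<h$ this follows from the length of the interval. For $i=h$ it follows from $W\le\min\{k,1+\ln m\}\le T_h$.

Since $(1/e+2T_i\ln2)/T_i^2\le1.6/T_i$, part (b) bounds the number of large pivots by
$$F\sum_{i=1}^h\Big(1+\frac{1.6}{T_i-1.6}\Big)\le(h+4.8)F.$$

*Intermediate pivots.* By part (a), the number of terms in $[1,2)$, $[2,3)$ and $[3,4)$ together is at most
$$\Big(e^2-1+\frac{e^3-1}4+\frac{e^4-1}9\Big)F\le17.2F.$$

*Small pivots.* If $x_k<1$, use the intervals $[2^jx_k,2^{j+1}x_k)\cap[0,1)$ for $j\ge0$. We have $e^x-1\le(e-1)x$ on $[0,1]$, so part (a) allows at most $2(e-1)F/(2^jx_k)$ terms in the $j$th interval. The total is at most $7F/x_k$.

If $x_k\ge1$, these counts give $k\le(h+22)F$. If $x_k<1$, they give
$$k(1-e^{-x_k})\le7F+(1-1/e)(h+22)F\le(h+22)F.$$
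In both cases Equation 5 yields $f(S^*)\le(h+23)F$. $\square$

### 4.2 Runtime Analysis

The algorithm is pivoted Cholesky factorization of $I+L$, with the incremental updates used for MAP inference by Chen et al. [2018]. It reads the diagonal and $k$ columns of $L$. It performs $O(nk^2)$ arithmetic operations, the same as the surrogate method of Gillenwater et al. Its choices depend on neither $m$ nor $k$, so a single ranking satisfies Theorem 4 at every length.

### 4.3 Comparison to Other Greedy Rules

The iterated logarithm is necessary, including its leading constant. Replacing the log-determinant by another fixed spectral objective of regular growth does not remove it.

**Theorem 5.** *Fix a strictly increasing $\psi$ on $[0,\infty)$ with $\psi(0)=0$. Suppose that $\psi$ is $C^1$ on $(0,\infty)$ and that $b=\lim_{\lambda\to\infty}\lambda\psi'(\lambda)$ exists in $[0,\infty]$. As $k\to\infty$, the worst-case MIC approximation ratio of GREEDY on $\operatorname{Tr}\psi(L_S)$ is at most $(1+o(1))/\log^*k$. If $b=0$ or $b=\infty$, it is $O(k^{-1/2})$.*

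The constructions appear in the supplement. The case $b=0$ includes $\psi=\phi$. Thus running GREEDY on $f$ itself, which performed best in the experiments of Gillenwater et al., can lose a polynomial factor.

## 5 Conclusion

The best submodular approximation to induced cardinality has accuracy $(1+o(1))\ln\ln m/\ln m$, and a single rescaled log-determinant attains it. Greedy selection on the unscaled log-determinant has worst-case ratio $(1+o(1))/\log^*k$.

Two small gaps remain in the first result. The additive constant in $c^*(m)\ln m$ is located only between one and two, and a factor of two remains when $m$ bounds the spectrum of the whole kernel. Our negative results concern surrogates and greedy rules, and they do not constrain general polynomial-time algorithms.

---

# Supplemental Material

Our negative results build on two established devices. Growing a set through large marginal gains, as in Theorem 3, is familiar from separations between fractionally subadditive and submodular functions; see Badanidiyuru et al. [2012]. Using graded scales to force a pivot order, as in Section C below, goes back to Kahan [1966].

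## A Proof of the Asymptotic Approximation Bound

*Proof of Corollary 1.1.* The function $\ln(1+(m-1)s)-(1-1/m)s$ is positive for $0<s<t$ and negative for $s>t$. It is positive at $s=1$, so $t>1$, and Equation 3 then gives $t\ge\ln m$. For large $m$ it is negative at $s=\ln m+2\ln\ln m$. Hence
$$\ln m\le t\le\ln m+2\ln\ln m.$$

Put $a=\ln t$. It suffices to show that $\rho(w)\ge1+a+\ln a$ for all $w\ge0$ once $a\ge4$.

If $w\ge a$, then $\rho(w)\ge w+ta\,e^{-w}\ge1+\ln(ta)$, as required.

If $w<a$, write $u=a-w$. At least one of $u$ and $w$ is at least two. Using $e^u\ge1+u$ when $w\ge2$, and $e^u\ge1+2u$ when $u\ge2$, we get
$$\frac{tw}{e^w-1}=\frac{e^uw}{1-e^{-w}}\ge e^u\max\{w,1\}\ge w+2u.$$
Thus $\rho(w)\ge2a\ge1+a+\ln a$. $\square$

## B Optimality Among Spectral Surrogates

We use the following fact: a continuous operator monotone function from $[0,\infty)$ to itself is concave [Bhatia, 1997, Theorem V.2.5].

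*Proof of Theorem 2.* Let $0\preceq A\preceq A'$, and let $v$ be any vector. Choose items and sets $S\subseteq S'$ with $A_S=A$ and $A_{S'}=A'$, and compare the gains of a new item $\sqrt\varepsilon\,v$ at these two sets. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
$$v^\top\psi'(A)v\ge v^\top\psi'(A')v\ge0.$$
So $\psi'$ is nonnegative and operator decreasing.

Suppose that $c>c(m)$. Let $\psi_*(\lambda)=\ln(1+t\lambda)/\kappa$ and $D=\psi-\psi_*$. The strictly convex function $\rho$ takes equal values at $\lambda=0$ and $\lambda=m-1$, so its minimum corresponds to some $\lambda_0\in(0,m-1)$. There $\psi_*(\lambda_0)=\phi(\lambda_0)$.

Equation 2 for singletons says that $c\psi\le\phi\le\psi$ on $[0,m-1]$. Therefore
$$D(0)=0,\qquad D'(0)<0,\qquad D(\lambda_0)\ge0,\qquad D(m-1)<0.$$
Adding a small positive multiple of $\lambda$ to $\psi$ preserves these relations, so we may assume that $\psi'>0$. Then $1/\psi'$ is operator monotone, and hence concave.

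By the mean value theorem, there are $0<\lambda_1<\lambda_0<\lambda_2$ with $D'(\lambda_1)>0>D'(\lambda_2)$. Since $1/\psi_*'$ is affine, the function $1/\psi'-1/\psi_*'$ is concave. But it is positive at $0$, negative at $\lambda_1$ and positive at $\lambda_2$, which is impossible. $\square$

## C Limits of Spectral Greedy Rules

We prove Theorem 5 in three cases. Each construction works under any tie-breaking rule.

**Case $b=\infty$.** Take $k$ copies of a vector of squared norm $\Lambda$, together with $k$ orthonormal vectors orthogonal to it. The gain of the $j$th copy is $\psi(j\Lambda)-\psi((j-1)\Lambda)$, which tends to infinity with $\Lambda$. For large $\Lambda$, GREEDY selects only copies and obtains $f<1$. The optimum is at least $k/2$.

**Case $b=0$.** Let $s=\lceil\sqrt k\rceil$ and $\eta(a)=\psi(2a)-\psi(a)$. Then $\eta(a)\to0$ as $a\to\infty$. Choosing $a_s,a_{s-1},\dots,a_1$ in that order, each sufficiently large, we can ensure that $a_s>8$, that $a_i\ge2a_{i+1}$, and that
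$$\sum_{i\le j}\eta(a_i)<\begin{cases}\psi(a_{j+1})-\psi(a_{j+1}/2),&0\le j<s,\\ \psi(8/s)-\psi(4/s),&j=s.\end{cases} \tag{8}$$
There are three kinds of items:

- the vectors $u_i=\sqrt{a_i}\,e_i$ for $i\le s$;
- $k$ *good* vectors $\frac12\sum_iu_i+e_{s+l}$ for $l\le k$;
- $k$ *decoys* $\sqrt{8/s}\,e_{s+k+l}$ for $l\le k$.

Put $r_j=1+\frac14\sum_{i>j}a_i$. Backward induction gives $r_{j-1}\le a_j/2$.

Let $S$ consist of $u_1,\dots,u_j$ and one good vector. Restricting $A_S$ to the orthogonal complement of $e_1,\dots,e_{i-1}$ shows that its $i$th largest eigenvalue is at most $a_i+r_{i-1}\le2a_i$, for $i\le j$. Testing $L_S$ on $(-\frac12,\dots,-\frac12,1)$ shows that the smallest eigenvalue of $L_S$ is at most $r_j/(1+j/4)$. The gain of the good vector is therefore at most
$$\psi\Big(\frac{r_j}{1+j/4}\Big)+\sum_{i\le j}\eta(a_i).$$
By Equation 8, this is less than $\psi(a_{j+1})$ for $j<s$, and less than $\psi(8/s)$ for $j=s$.

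So GREEDY selects $u_1,\dots,u_s$ and then only decoys, which leave all other gains unchanged. Its value is at most $s+8k/s=O(\sqrt k)$. The Gram matrix of the good vectors dominates $I$, so the optimum is at least $k/2$.

**Case $0<b<\infty$.** Fix $\varepsilon>0$ and a power of two $a\ge1$ with $b\ln(1+a)>\psi(1/\varepsilon)$. Call $v^\top(I+A_S)^{-1}v$ the *score* of $v$. Call a list of vectors *persistent* if every way of exhausting it by repeatedly selecting a vector of largest score selects only scores of at least $a$. A union of mutually orthogonal persistent lists is persistent.

*Adding a layer.* Let $X\subset\mathbb R^r$ be persistent, with squared norms at most $D$, where $D\ge a$ is a power of two. Put $B=8D$, and let $z_1,\dots,z_B$ be an orthonormal Hadamard basis of $\mathbb R^B$. Define
$$\delta_\nu=2^{B+2-\nu}D\quad(1\le\nu\le B),\qquad \Delta=I_r\otimes\operatorname{diag}(\delta_1,\dots,\delta_B).$$
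For $\sigma\in\{0,1\}$, let $X^\sigma\subset\mathbb R^r\otimes\mathbb R^B$ consist of

- the *axis vectors* $\sqrt{\delta_\nu-\sigma}\;e_i\otimes e_\nu$ for $i\le r$ and $\nu\le B$;
- the *spread vectors* $\Delta^{1/2}(x\otimes z_j)$ for $x\in X$ and $j\le B$.

Call $\mathbb R^r\otimes e_\nu$ block $\nu$. The part of a spread vector in blocks $\nu,\dots,B$ has squared norm at most
$$\frac DB\sum_{\nu'\ge\nu}\delta_{\nu'}\le\frac{\delta_\nu}4. \tag{9}$$

We claim that $X^1$ is persistent. Suppose that only axis vectors have been selected so far, and let $\nu$ be the first block containing an unselected one. That vector has score $\delta_\nu-1\ge a$. Every spread vector has score at most $D+\delta_\nu/4$, which is smaller because $\delta_\nu\ge4D$.

All axis vectors are thus selected first, after which $I+A_S=\Delta$. From then on, the scores are exactly those of the vectors $x\otimes z_j$ in a run started from the empty set. These vectors form $B$ orthogonal copies of $X$, which proves the claim.

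*Iterating.* Start with $X_1=\{\sqrt a\}\subset\mathbb R$ and $D_1=a$, and let $X_{h+1}=X_h^1$. The dimensions $r_h$ and the norm bounds $D_h$ satisfy
$$|X_h|=hr_h,\qquad r_{h+1}=8D_hr_h,\qquad D_{h+1}=2^{8D_h+1}D_h.$$
By induction $r_h\le D_h$, and also $18D_{h+1}\le2^{18D_h}$. Hence $\log^*r_h\le h+O_a(1)$. For large $k$, we can therefore choose $h=\log^*k-O_a(1)$ with $r:=r_{h+1}\le\log_2k$.

Let $Y$ be the union of $\lceil k/((h+1)r)\rceil$ mutually orthogonal copies of $X_h^0$. It has at least $k$ vectors, and its rank is at most $k/(h+1)+r$. The instance consists of $\sqrt\Lambda\,Y$ and $k$ further vectors of squared norm $1/\varepsilon$, orthogonal to $Y$ and to each other. The further vectors show that the optimum is at least $k/(1+\varepsilon)$. Each of them always has gain $\psi(1/\varepsilon)$.

*The run of GREEDY.* As $\Lambda\to\infty$, we have $\psi(\Lambda)\to\infty$, and $\psi(\Lambda\lambda)-\psi(\Lambda)\to b\ln\lambda$ for each $\lambda>0$. So for each of the finitely many $S\subseteq Y$,
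$$\operatorname{Tr}\psi(\Lambda A_S)=\operatorname{rank}(A_S)\,\psi(\Lambda)+b\ln\operatorname{pdet}(A_S)+o(1),$$
where $\operatorname{pdet}$ is the product of the nonzero eigenvalues.

Adding a vector outside the current span multiplies $\operatorname{pdet}$ by its squared distance from that span. For large $\Lambda$, GREEDY therefore begins by selecting farthest vectors until it spans $Y$. By Equation 9, these are exactly the axis vectors.

At that point $A_S$ equals $\Delta$ on each copy. Each later selection from $Y$ maximizes $v^\top A_S^{-1}v$ and has gain $b\ln(1+v^\top A_S^{-1}v)+o(1)$. These quadratic forms are the scores of orthogonal copies of $X_h$. By persistence, the best gain in $Y$ is at least $b\ln(1+a)-o(1)>\psi(1/\varepsilon)$ until $Y$ is exhausted.

Thus GREEDY selects all $k$ items from $Y$, and its value is at most the rank of $Y$. Its ratio is at most
$$(1+\varepsilon)\Big(\frac1{h+1}+\frac{\log_2k}k\Big)=\frac{1+\varepsilon+o(1)}{\log^*k}.$$
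Since $\varepsilon>0$ was arbitrary, the theorem follows. $\square$
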